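# Collapse and recovery of importance sampling based active learning for parametric seismic fragility curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance Sampling based Active Learning (IS-AL) fits a lognormal fragility curve by penalized least squares and draws each new seismic load near the transition of the current fit. Its known guarantees use two safeguards: a defensive parameter $\varepsilon>0$ and a lower bound on the log standard deviation. We determine what happens when they are weakened or removed. We consider a fixed penalty, an intensity density bounded above and below on an interval, and a Lipschitz fragility curve with values in $(0,1)$ that starts below $1/2$ and ends above it. The best lognormal approximation is assumed unique, interior and nondegenerate.

Without any safeguard, IS-AL remains strongly consistent and asymptotically normal, and its confidence ellipsoids remain asymptotically valid. However, after $n$ simulations the fit is close to a unit step with probability $n^{-1/2+o(1)}$, and the mean squared error is $n^{-1/2+o(1)}$ instead of $O(1/n)$. We obtain the exact exponent of this error for all polynomially small safeguards. In particular, without a lower bound on the log standard deviation, the critical order of a constant defensive parameter is $n^{-2/3}$.

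## 1. Introduction

A seismic fragility curve gives the failure probability of a structure as a function of an Intensity Measure (IM). The lognormal model [1] is the usual choice when each observation requires an expensive mechanical simulation. A known difficulty is that the estimate of its log standard deviation $\beta$ can be close to zero, so that the fitted curve is nearly a unit step. Bayesian remedies, with and without sequential design, are developed in [2, 3].

Gauchy, Feau and Garnier [4] introduced IS-AL for this model. The algorithm minimizes an importance weighted quadratic loss with a penalty proportional to $1/\beta$. It then draws the next IM from a density whose width is proportional to the current estimate of $\beta$. A nearly degenerate fit therefore also narrows the region from which the next data come. In [4], consistency and asymptotic normality are proved when $\beta$ is bounded away from zero and a fixed fraction $\varepsilon>0$ of the draws follows the original IM density, as in defensive importance sampling [5, 6]. No rule is available for $\varepsilon$. The main benchmarks of [4] use $\varepsilon=10^{-3}$ and $n=120$, so about nine runs out of ten contain no defensive draw, and the authors note that the mixture mainly serves the theory.

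The general theory does not say whether these safeguards can be dropped. Parametric adaptive importance sampling is analyzed in [7] on a compact parameter set, under moment bounds that are uniform over the proposals. These bounds fail for IS-AL without safeguards. For kernel proposals, [8] lets the defensive weight vanish, provided that it does so slowly enough, and [9] gives error bounds for estimated proposals and their defensive versions. The active learning algorithms of [10, 11] control the weights by deriving their query probabilities from deviation bounds. That rare large weights can make such algorithms worse than random sampling was observed experimentally in [12].

The closest question we know of is due to Vihola [13], who asked whether the adaptive Metropolis algorithm can collapse without its covariance lower bound. He proved that it does not in dimension one when the log target density is uniformly continuous. That algorithm has no importance weights.

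The aim of this work is to answer the following question: can IS-AL recover by itself from a nearly degenerate fit, and how long does this take? Under the assumptions of Section 2.2, it recovers almost surely, but the time of the last collapse has tail $n^{-1/2+o(1)}$ and hence infinite mean. The central limit theorem does not detect this, whereas the mean squared error does. A similar contrast between typical behavior and heavy tails is known for bandit algorithms [14], through a different mechanism. To our knowledge, neither the recovery result nor the exponents below were known.

Section 2 sets the framework. Section 3 describes the algorithm and the mechanism of a collapse. Section 4 states the results and discusses the choice of $\varepsilon$. The proofs are in the appendices.

## 2. Parametric fragility curve estimation: framework and assumptions

### 2.1. General framework

The log IM $X$ takes values in a compact interval, rescaled to $\mathcal X=[0,1]$, and has density $p$. The failure indicator is $S\in\{0,1\}$, the law of $(X,S)$ is $P$, and the fragility curve is $\mu(x)=\mathbb E[S\mid X=x]$. Let $\Phi$ and $\phi$ be the standard Gaussian distribution function and density. For $\theta=(a,\beta)\in[0,1]\times(0,B]$, with $B$ fixed, set

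$$f_\theta(x)=\Phi\Big(\frac{x-a}{\beta}\Big),\qquad \ell_\theta(X,S)=(S-f_\theta(X))^2,\qquad r(\theta)=P\ell_\theta .$$

Here $Pg=\int g\,dP$. Dots denote derivatives with respect to $\theta$.

### 2.2. Assumptions

The following conditions are in force throughout.

- **(H1)** The density $p$ is bounded above and bounded away from zero on $\mathcal X$.
- **(H2)** The curve $\mu$ is Lipschitz, $0<\mu<1$ on $\mathcal X$, and $\mu(0)<1/2<\mu(1)$.
- **(H3)** The risk $r$ has a unique minimizer $\theta_*=(a_*,\beta_*)$ on $[0,1]\times(0,B]$. It is an interior point, and $\ddot r(\theta_*)$ is positive definite.

The curve need not be lognormal or monotone. Conditions (H2) and (H3) hold whenever $\mu=f_{\theta_*}$ with $\theta_*$ interior.

## 3. Principles of the IS-AL strategy and of its collapse

### 3.1. Description of the algorithm

The two *safeguards* are a defensive parameter $\varepsilon\in[0,1/2]$ and a floor $\underline\beta\ge0$. The parameter set is

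$$\Theta=\{(a,\beta)\in[0,1]\times(0,B]:\beta\ge\underline\beta\}.$$

With $z=(x-a)/\beta$, the instrumental density of [4] is

$$q_{\theta,\varepsilon}(x)=p(x)\Big(\varepsilon+(1-\varepsilon)\frac{h(z)}{Z_\theta}\Big),\qquad h(z)=\sqrt{\Phi(z)\Phi(-z)^4+\Phi(-z)\Phi(z)^4},$$

where $Z_\theta=\int_{\mathcal X}h(z)p(x)\,dx$. The weight function is $w_\theta=p/q_{\theta,\varepsilon}$.

**Algorithm 1 (IS-AL).** Fix $\lambda>0$ and $\theta_0=(a_0,\beta_0)$. For $j=1,2,\dots$:

1. Draw $X_j$ from $q_{\theta_{j-1},\varepsilon}$, obtain its label $S_j$, and set $w_j=w_{\theta_{j-1}}(X_j)$.
2. Let $\theta_j=(a_j,\beta_j)$ be any measurably chosen minimizer over $\Theta$ of
$$R_j(\theta)=\sum_{i\le j}w_i\,\ell_\theta(X_i,S_i)+\frac{\lambda}{\beta}.$$

The penalty ensures that a minimizer exists even if $\underline\beta=0$. The function $R_j/j$ is the regularized risk of [4, Section 2.2] at sample size $j$, with $\beta_{\rm reg}=\lambda$. The algorithm displayed in [4] divides the penalty by the final sample size at intermediate steps. We use the current size, we fix $\lambda$ instead of cross-validating it, and we update from the first draw. Our results concern this version.

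We assume $\underline\beta\le\min(\beta_0,\beta_*/2)$. Except in Proposition 4, the safeguards are constant during a run, but they may depend on the budget $n$. Constants $c,C>0$ may change from line to line. They depend only on $p,\mu,B,\lambda,\theta_0$ and the exponent $\eta$ used below, and **never on the safeguards**. The same applies to "$n$ large" and to $\asymp$, which means equality up to such constants. We write

$$W_j=\sum_{i\le j}w_i,\qquad \Lambda(t)=\max(\sqrt t,\ t\underline\beta),\qquad N=\min(n,1/\varepsilon).$$

### 3.2. Mechanism of a collapse

This subsection is heuristic and is not used in the proofs.

Suppose that $\varepsilon=\underline\beta=0$. Once the fit is somewhat too steep, a draw in the tail of the proposal has weight about $M$ with probability about $1/M$. If this draw is a failure at a low intensity, the fit becomes nearly a step just to its left. The following weights are typically of order $\beta_j$, and the penalty balances the loss at $\beta_j\approx j^{-1/2}$. About $M^2$ simulations are then needed to outweigh one observation. This suggests the probability $n^{-1/2}$ for a collapse of length $n$.

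If $\varepsilon\ge1/n$, a collapse lasts until the first defensive draw with probability about $\sqrt\varepsilon$. That draw has weight about $1/\varepsilon$ and moves the final estimate by about $1/(n\varepsilon)$. It contributes $\varepsilon^{-3/2}n^{-2}$ to the mean squared error, which equals $1/n$ at $\varepsilon=n^{-2/3}$.

## 4. Theoretical results

Section 4.1 gives the duration of a collapse. Sections 4.2 and 4.3 derive its consequences for the limit law and for the mean squared error. Section 4.4 discusses the defensive parameter.

### 4.1. Probability of a long collapse

**Theorem 1.** *There is $b\in(0,\beta_*)$ such that the following holds for every $\eta>0$.*

*(i) For all safeguards and all $n\ge1$,*
$$\mathbb P(\beta_j<b\text{ for some }j\ge n)\le \frac{Cn^{\eta}}{\Lambda(n)}.$$

*(ii) Let $n$ be large, $\varepsilon\le1/(n\log n)$ and $\underline\beta\le n^{-\eta}$. With probability at least $n^{-\eta}/\Lambda(n)$, we have $\beta_n\le C/\sqrt{\log n}$, and $\beta_j\le1/\log n$ for at least $n/2$ indices $j<n$.*

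The two parts are proved in Appendices C and D. We call a step *collapsed* if $\beta_j<b$. For $\varepsilon=\underline\beta=0$, the number of collapsed steps is thus almost surely finite, but its expectation is infinite. This holds even when the true curve is lognormal.

### 4.2. Consistency, asymptotic normality and confidence ellipsoids

Let $P_ng=n^{-1}\sum_{j\le n}w_jg(X_j,S_j)$. The asymptotic covariance and its plug-in estimator from [4] are

$$G_\varepsilon=\ddot r(\theta_*)^{-1}P\big(w_{\theta_*}\dot\ell_{\theta_*}\dot\ell_{\theta_*}^T\big)\ddot r(\theta_*)^{-1},\qquad
\widehat G_n=(P_n\ddot\ell_{\theta_n})^{-1}P_n\big(w_{\theta_n}\dot\ell_{\theta_n}\dot\ell_{\theta_n}^T\big)(P_n\ddot\ell_{\theta_n})^{-1}.$$

**Theorem 2.** *For fixed safeguards, possibly both zero, $\theta_n\to\theta_*$ almost surely. If the safeguards are fixed or depend on $n$, and $\varepsilon\to\bar\varepsilon\in[0,1/2]$, then*

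$$\sqrt n(\theta_n-\theta_*)\xrightarrow{\mathcal L}\mathcal N(0,G_{\bar\varepsilon}),\qquad n(\theta_n-\theta_*)^T\widehat G_n^{-1}(\theta_n-\theta_*)\xrightarrow{\mathcal L}\chi^2(2).$$

The proof is in Appendix E. The asymptotic confidence ellipsoids therefore need neither safeguard.

### 4.3. Mean squared error

Let $\mathrm{MSE}_n=\mathbb E\|\theta_n-\theta_*\|^2$.

**Theorem 3.** *For every $\eta>0$, all large $n$ and all safeguards,*

$$c\Big(\frac1n+\frac{N^{2-\eta}}{n^2\Lambda(N)}\Big)\le \mathrm{MSE}_n\le C\Big(\frac1n+\frac{N^{2+\eta}}{n^2\Lambda(N)}\Big).$$

*If $N^{2+\eta}/\Lambda(N)=o(n)$ for some $\eta>0$ and $\varepsilon\to\bar\varepsilon$, then $n\,\mathrm{MSE}_n\to\operatorname{tr}G_{\bar\varepsilon}$.*

The proof is in Appendix F. Without a floor, the theorem gives three regimes.

| Defensive parameter | $\mathrm{MSE}_n$ |
|---|---|
| $\varepsilon=n^{-u}$, $0<u<2/3$ | $(1+o(1))\operatorname{tr}G_0/n$ |
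| $\varepsilon=n^{-u}$, $2/3\le u\le1$ | $n^{-2+3u/2+o(1)}$ |
| $0\le\varepsilon\le1/n$ | $n^{-1/2+o(1)}$ |

With $\varepsilon=n^{-u}$ and $\underline\beta=n^{-v}$, where $u,v\in(0,\infty]$, it gives

$$\mathrm{MSE}_n=n^{-\min\{1,\ 2-u'-\min(u'/2,\,v)\}+o(1)},\qquad u'=\min(u,1).$$

In particular, when $\varepsilon=0$, no polynomially small floor restores the rate $1/n$.

### 4.4. Discussion about the choice of the defensive parameter

By (H3) and (A.6) below, $r(\theta)-r(\theta_*)\asymp\|\theta-\theta_*\|^2$ on $\Theta$. The same rates therefore hold for the mean excess testing error. Random sampling has $\mathrm{MSE}_n=O(1/n)$, by (E.1) with unit weights. By these two criteria, IS-AL without safeguards is asymptotically worse than random sampling by a factor $n^{1/2+o(1)}$.

This loss can be avoided with few defensive draws if they come early. Decreasing mixture weights are already used in [8], and here a fast decay is allowed.

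**Proposition 4.** *Let the $j$-th draw use $\varepsilon_j=j^{-u}/2$, with $0<u<1$. For any admissible floor, including zero, $n\,\mathrm{MSE}_n\to\operatorname{tr}G_0$.*

The proof is in Appendix F. This schedule uses $O(n^{1-u})$ defensive draws on average, with $u$ arbitrarily close to one. Without a floor, a constant $\varepsilon=n^{-u}$ needs at least $n^{1/3}$ of them to reach the rate $1/n$.

## 5. Conclusion

Under (H1)–(H3), the penalty $\lambda/\beta$ alone makes IS-AL strongly consistent and its confidence ellipsoids asymptotically valid. The safeguards serve to shorten rare, long collapses, and Theorem 3 gives the exact exponent of their effect on the mean squared error.

These results are asymptotic and their constants are not explicit. They do not measure the effect at $n=120$, and we report no numerical experiments. Unbounded IM ranges and curves that take the values $0$ or $1$ are not covered.

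## Appendix A. Preliminary estimates

### A.1. Weights

Let $\mathcal F_j$ be the history up to step $j$. For bounded $g$,
$$\mathbb E[w_{j+1}g(X_{j+1},S_{j+1})\mid\mathcal F_j]=Pg .\tag{A.1}$$

We have $h^2=v(1-3v)$ with $v=\Phi(z)\Phi(-z)\le1/4$. Hence $h(z)\asymp(1+|z|)^{-1/2}e^{-z^2/4}$ and $Z_\theta\asymp\beta$, so that
$$w_\theta(x)\asymp\min\{1/\varepsilon,\ \beta(1+|z|)^{1/2}e^{z^2/4}\},\qquad w_\theta\le1/\varepsilon.\tag{A.2}$$

If $j\ge1$ and $\beta_j<B$, then $\partial_\beta R_j(\theta_j)\ge0$. With $z_i=(X_i-a_j)/\beta_j$, this gives
$$\lambda/\beta_j\le2\sum_{i\le j}w_i|z_i|\phi(z_i)\le W_j.\tag{A.3}$$

Consequently, on every trajectory,
$$\beta_j\ge c\max\{\underline\beta,(1+W_j)^{-1}\},\qquad w_{j+1}\ge c\beta_j,\qquad W_j\ge c\Lambda(j).\tag{A.4}$$
For the last bound, note that at each step $(1+W_j)^2$ increases by at least $c$, and $W_j$ by at least $c\underline\beta$.

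Finally, $w_\theta>u$ implies $h(z)\le C\beta/u$, and $\int_{\{h\le t\}}h(z)\,dz\le Ct$. Thus
$$\mathbb P(w_{j+1}>u\mid\mathcal F_j)\le\varepsilon+C\beta_j/u.\tag{A.5}$$

### A.2. Deviations for bounded weights

We use Freedman's inequality [15]. If a martingale $Y$ starts at zero and its increments are bounded by $t$ in absolute value, then
$$\mathbb P(\exists k:\ |Y_k|\ge x,\ \langle Y\rangle_k\le v)\le2\exp\{-x^2/(2v+2tx)\}.$$

Call *box* the product of an interval and one label value. For each label, $\ell_\theta$ is monotone in $x$ with values in $[0,1]$, so it is an average of indicators of intervals. Two measures that differ by at most $d$ on all boxes therefore differ by at most $2d$ on every $\ell_\theta$. Each box can be placed between two boxes whose endpoints lie on a given grid.

**Lemma 1.** *Let $\iota_i\in\{0,1\}$ be $\mathcal F_i$-measurable, with $w_{i+1}\le t$ when $\iota_i=1$, where $t\ge1$. Fix $\gamma>0$. For each $k\ge1$, the probability that some $j$ satisfies*
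$$\sum_{i<j}\iota_i=k,\qquad \sup_\theta\Big|\sum_{i<j}\iota_iw_{i+1}\ell_\theta(X_{i+1},S_{i+1})-kr(\theta)\Big|>\gamma k$$
*is at most $Ce^{-ck/t}$, with constants that also depend on $\gamma$.*

*Proof.* Take a grid whose mesh is a small multiple of $\gamma$. For each of its finitely many boxes, (A.1) gives a martingale with increments bounded by $t$ and bracket at most $tk$ at the times considered. Apply Freedman's inequality. ∎

### A.3. Flattening a steep curve

Let $\zeta=\Phi^{-1}\circ\mu$, extended by its endpoint values outside $\mathcal X$. It is $\Gamma$-Lipschitz for some $\Gamma$, and $|\zeta|\le z_0$ for some $z_0$. Set
$$F_{\theta,\theta'}=(f_\theta-\mu)^2-(f_{\theta'}-\mu)^2 .$$
The next lemma compares a steep curve with a flatter one that has the same value at a point $y$.

**Lemma 2.** *There are constants $s_0,\delta_0>0$ with the following property. Let $\theta\in\Theta$, $y\in\mathbb R$ and $t=(y-a)/\beta$. Suppose that $|t-\zeta(y)|\le\delta\le\delta_0$ and $2\beta\le\beta'\le s_0$. Then $\theta'=(a',\beta')=(y-t\beta',\beta')$ belongs to $\Theta$, and $|a'-a|\le(z_0+1)\beta'$. Moreover, with $D=|f_\theta-f_{\theta'}|$ and $u=|x-y|$:*

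*(i) $D(x)\le C(e^{-u/\beta'}-e^{-u/\beta})$;*

*(ii) $D(x)\ge c\min(1,u/\beta)$ if $u\le5\beta'$;*

*(iii) $F_{\theta,\theta'}(x)\ge D(x)^2-\delta D(x)\mathbf 1_{\{u\le\beta'\}}$.*

*Proof.* Take $\delta_0\le1/2$ and $s_0\le\min(1/8,B,1/(2\Gamma))$. Then $|t|\le z_0+1$ and $a'=a-t(\beta'-\beta)$. If $a'<0$, then $t>0$ and $0<y<(z_0+1)s_0$. This gives $t\le\zeta(0)+\Gamma(z_0+1)s_0+\delta_0$, which is negative for small $s_0$ and $\delta_0$, a contradiction. The case $a'>1$ is symmetric.

We have $D(x)=\int_{u/\beta'}^{u/\beta}\phi(t\pm v)\,dv$, with the sign of $x-y$. Since $\phi(t\pm v)\le Ce^{-v}$, (i) follows. In (ii), the interval of integration starts in $[0,5]$ and has length at least $u/(2\beta)$.

For $x\ge y$, we have $F_{\theta,\theta'}=D^2+2D(f_{\theta'}-\mu)$ and $t+u/\beta'-\zeta(x)\ge-\delta+u/(2\beta')$. Hence $f_{\theta'}-\mu\ge-\delta/2$, and $f_{\theta'}\ge\mu$ if $u\ge\beta'$. The case $x\le y$ is symmetric. ∎

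For $\beta\le s_0$, the contraction $y\mapsto a+\beta\zeta(y)$ has a fixed point, which we call the *crossing point* of $\theta$. It satisfies $|y-a|\le z_0\beta$, and Lemma 2 applies there with $\delta=0$.

Set $c_0=1/(4z_0+4)$ and $b=c_0s_0$. If $\beta\le b$, flattening at the crossing point to $\beta'=s_0$ gives $r(\theta)-r(\theta')\ge\int D^2p\ge c$. So there is $\gamma>0$, fixed from now on, such that
$$r(\theta)\ge r(\theta_*)+4\gamma\quad\text{whenever }\beta\le b.\tag{A.6}$$
In particular $b<\beta_*$. Lemma 1 with $t=1/\varepsilon$, together with $R_j(\theta_j)\le R_j(\theta_*)$, gives
$$\mathbb P(\beta_j<b)\le Ce^{-c\varepsilon j}.\tag{A.7}$$

## Appendix B. Analysis of a block of steps

### B.1. Truncation of the weights

We measure time by accumulated weight, and we truncate the weights as in the classical weak law for heavy-tailed sums.

Fix $\eta\in(0,1/8]$. Let $n$ be large and $\varepsilon\le1/(n\log n)$. Let $\sigma$ be a stopping time with $1\le\sigma<n$, and let $M$ be $\mathcal F_\sigma$-measurable with $n^\eta\le M\le n^2$ and $W_\sigma\le M^2$. The *block of level $M$* consists of the steps $\sigma\le j<\tau$, where
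$$\tau=\min\big(n,\ \inf\{j:W_j-W_\sigma>M\}\big).$$

Set
$$K=\sqrt{\log M},\qquad T=MK^{-25},\qquad\omega=MK^{-10},\qquad\kappa_j=2\sqrt{\log(T/\beta_j)}.$$
In the block, $cM^{-2}\le\beta_j\le B$ by (A.4), so $K\le\kappa_j\le4K$. The *window* and the *mass* of step $j$ are
$$I_j=\{x\in\mathcal X:|x-a_j|\le\kappa_j\beta_j\},\qquad\pi_j=\int_{I_j}p .$$
The length of the window satisfies $\min(1,K\beta_j)\le|I_j|\le8K\beta_j$.

For $\sigma\le k\le\tau$, define the measures
$$m_k(dx)=\sum_{\sigma\le j<k}\mathbf 1_{I_j}(x)p(x)\,dx,\qquad
\nu_k=\sum_{\sigma\le j<k}w_{j+1}\mathbf 1_{\{X_{j+1}\in I_j\}}\delta_{(X_{j+1},S_{j+1})},$$
$$\rho=\sum_{\sigma\le j<\tau}w_{j+1}\mathbf 1_{\{X_{j+1}\notin I_j\}}\delta_{X_{j+1}}.$$
Their total masses are written $|m_k|$, $|\nu_k|$ and $|\rho|$.

**Lemma 3.** *Given $\mathcal F_\sigma$, with probability at least $1-CK^{-1/2}\log K$, the block is good in the following sense:*

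*(a) $|\rho|\le MK^{-3/2}$;*

*(b) $\big|\int\ell_\theta\,d\nu_k-\int\{(f_\theta-\mu)^2+\mu(1-\mu)\}\,dm_k\big|\le\omega$ for all $\theta$ and all $\sigma\le k\le\tau$;*

*(c) $|\nu_\tau|\le|m_\tau|+\omega$, and the same holds when both sums are restricted to the steps with $\beta_j<b$.*

*Proof.* We work conditionally on $\mathcal F_\sigma$. By (A.2), $w_{\theta_j}\le TK$ on $I_j$. Hence $|\nu_\tau|\le M+TK$, and $\mathbb E|m_\tau|=\mathbb E|\nu_\tau|\le2M$.

If $|z|=\kappa_j+u$ with $u\ge0$, then $e^{-z^2/4}\le(\beta_j/T)e^{-Ku/2}$. Therefore
$$\begin{aligned}
\mathbb E[\min(w_{j+1},M)\mathbf 1_{\{X_{j+1}\notin I_j\}}\mid\mathcal F_j]
&=\int_{\mathcal X\setminus I_j}\min(p,Mq_{\theta_j,\varepsilon})\\
&\le\varepsilon M+C\beta_j\int_0^\infty\min(1,K^{25}e^{-Ku/2})\,du\\
&\le\varepsilon M+C\beta_jK^{-1}\log K .
\end{aligned}$$
The left side vanishes if $I_j=\mathcal X$, and otherwise $\beta_j\le C\pi_j/K$. Since $n\varepsilon\le2/K^2$, summation gives $\mathbb E\min(|\rho|,M)\le CMK^{-2}\log K$. Markov's inequality proves (a).

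Now take the $O(n^2)$ boxes of the grid of mesh $1/n$, and the two total masses in (c). For each of them, the $\nu_k$-mass minus its compensator is a martingale with increments bounded by $TK$ and bracket at most $TK|m_k|$. By Freedman's inequality, all these martingales stay within $\omega/10$ as long as $|m_k|\le3M$, except with probability $Cn^2e^{-cK^4}\le1/n$.

Off this exceptional event, $|m_k|\le3M$ implies $|m_k|\le|\nu_k|+\omega\le2M$. Since $|m_k|$ grows by at most one per step, the bounds hold up to $\tau$. The density of $m_k$ is at most $Cn$, so passing to arbitrary boxes costs $O(1)$. This proves (b) and (c). ∎

### B.2. Steep fits accumulate little mass

In a good block, the optimality of $\theta_j$ will give inequalities of the form
$$\int F_{\theta_j,\theta'}\,dm_j\le2\int|f_{\theta_j}-f_{\theta'}|\,d\bar\rho+3\omega,\tag{B.1}$$
where the finite measure $\bar\rho$ consists of $\rho$ and earlier observations. The next lemma is deterministic. Its point is that $\bar\rho$ is counted only a bounded number of times, although the fit may visit an unbounded number of scales.

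**Lemma 4.** *Let $s\le s_0$, and let $k$ be a step with $\beta_k\le c_0s$. Suppose that (B.1) holds for every step $j\le k$ and every $\theta'\in\Theta$ with $\beta_j\le\beta'\le s$ and $|a'-a_k|\le(z_0+2)s$. Then*
$$\sum_{\sigma\le j\le k,\ |a_j-a_k|\le s}\min(K\beta_j,s)\le C\mathcal E,\qquad\text{where }\ \mathcal E=\int e^{-|x-a_k|/s}\,\bar\rho(dx)+K^2\omega.$$

*Proof.* Write $[a\pm s]$ for $[a-s,a+s]$, and let $J=[a_k\pm2s]$. Each term of the sum is at most $|I_j\cap J|$, and $\mathcal E\ge K^2\ge1$. It is therefore enough to show that $m_k(J)\le C\mathcal E$.

*Step 1: concentration at the crossing points.* Let $\mathcal S$ be the set of steps $j<k$ with $I_j\subset[a_k\pm s/2]$. These steps satisfy $K\beta_j\le s$. For $j\in\mathcal S\cup\{k\}$, flatten $\theta_j$ at its crossing point $y_j$ to $\beta'=s$. Since $|y_j-a_k|\le s$, Lemma 2 and (B.1) give
$$\int_J\min(1,|x-y_j|/\beta_j)^2\,m_j(dx)\le C\mathcal E.\tag{B.2}$$

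*Step 2: reduction to $\mathcal S$.* The interval $J_0=[a_k\pm s/4]$ contains $[y_k\pm\beta_k]$, so (B.2) gives $m_k(J\setminus J_0)\le C\mathcal E$. If a step $j<k$ is not in $\mathcal S$ and its window meets $J_0$, this window contains a segment of length $s/4$ of $J\setminus J_0$. Hence, for $\sigma\le l\le k$,
$$m_l(J)\le v_l+C\mathcal E,\qquad v_l=\sum_{j\in\mathcal S,\ j<l}\pi_j.\tag{B.3}$$
Suppose that $v_k>3A\mathcal E$, where $A$ is large. We derive a contradiction, using constants that do not depend on $A$.

*Step 3: a common pivot.* The steps of $\mathcal S'=\{j\in\mathcal S:A\mathcal E\le v_j\le3A\mathcal E\}$ have total mass at least $2A\mathcal E-1\ge A\mathcal E$. Let $y\in[a_k\pm s/2]$ be a median of the measure $\sum\mathbf 1_{I_l}p\,dx$, where the sum is over $l\in\mathcal S$ with $l<\min\mathcal S'$.

For $j\in\mathcal S'$, this measure is dominated by $m_j$, and it puts mass at least $A\mathcal E/2$ at distance at least $|y-y_j|$ from $y_j$. By (B.2), $|y-y_j|\le CA^{-1/2}\beta_j$. So Lemma 2 applies to all these $\theta_j$ at the same point $y$, with $\delta=CA^{-1/2}$.

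*Step 4: summation over scales.* Set $t_i=sK^{-i/2}$ for $i\ge0$, and put $j\in\mathcal S'$ in class $i$ if $t_{i+1}<K\beta_j\le t_i$. Since $\beta_j\ge cM^{-2}$, at most $CK^2$ classes are nonempty. Let $j(i)$ be the last step of class $i$. Flatten $\theta_{j(i)}$ at $y$ to $\beta'=t_i$, and let $D_i$ be the resulting function $D$.

Each window of class $i$ lies in $[y\pm5t_i]$ and has length at least $t_{i+1}\ge\sqrt K\beta_{j(i)}$. By Lemma 2(ii), $D_i\ge c$ on at least half of it. The windows of class $i$ other than the last are counted in $m_{j(i)}$. Thus
$$\sum_i\int D_i^2\,dm_{j(i)}\ge c(A\mathcal E-CK^2).$$

On the other hand, $\beta_{j(i)}>t_{i+3}$. The bounds of Lemma 2(i) therefore telescope:
$$\sum_iD_i(x)\le C\sum_{i\ge0}\big(e^{-|x-y|/t_i}-e^{-|x-y|/t_{i+3}}\big)\le Ce^{-|x-a_k|/s}.$$
Summing (B.1) over the classes, and using Lemma 2(iii) and (B.3), we get
$$\sum_i\int D_i^2\,dm_{j(i)}\le C\delta\,m_{\max\mathcal S'}(J)+C\mathcal E\le C(\sqrt A+1)\mathcal E.$$
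Hence $A\le C(\sqrt A+1)$, which fails for a large enough constant $A$. ∎

## Appendix C. Proof of Theorem 1(i)

We may assume that $\eta\le1/8$ and that $n$ is large. Suppose first that $\varepsilon\le1/(n\log n)$.

*Step 1: safe times.* Let $U_j=\sum_{i<j}w_{i+1}\mathbf 1_{\{\beta_i<b\}}$ and $g_j=\#\{i<j:\beta_i\ge b\}$. When $\beta_i\ge b$, the weight $w_{i+1}$ is bounded by a constant $\bar w$. Hence $W_j\le U_j+\bar wg_j$.

Apply Lemma 1 with $\iota_i=\mathbf 1_{\{\beta_i\ge b\}}$ to all $k\ge n^{\eta/2}$. This gives an event $\Omega$, with $\mathbb P(\Omega^c)\le C\exp(-cn^{\eta/2})$, on which none of its deviations occurs.

On $\Omega$, suppose that $\beta_j<b$ and $W_j>n^\eta$. If $g_j<n^{\eta/2}$, then $U_j\ge W_j/2$. Otherwise (A.6) gives
$$g_j(r(\theta_*)+3\gamma)\le R_j(\theta_j)\le R_j(\theta_*)\le g_j(r(\theta_*)+\gamma)+U_j+\lambda/\beta_*,$$
so $U_j\ge\gamma g_j$. In both cases $U_j\ge c_1W_j$ for a constant $c_1>0$.

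Call $j$ *safe* if $W_j>n^\eta$ and $U_j<c_1W_j$. On $\Omega$, a safe step is not collapsed, so $U_{j+1}=U_j$ and $j+1$ is also safe. No collapse occurs from then on.

*Step 2: a good block ends at a safe time.* Consider a good block of level $M=AW_\sigma$, where $A$ is a constant, and suppose that $W_\tau-W_\sigma>M$. Let $\bar\rho=\rho+\sum_{i\le\sigma}w_i\delta_{X_i}$.

If $\beta'\ge\beta_j$, the penalty of $\theta'$ is at most that of $\theta_j$. The inequality $R_j(\theta_j)\le R_j(\theta')$, Lemma 3(b) and $|\ell_\theta-\ell_{\theta'}|\le2|f_\theta-f_{\theta'}|$ then give (B.1).

Divide $\mathcal X$ into $\lceil1/s_0\rceil$ equal intervals. In each one, apply Lemma 4 with $s=s_0$ to the last collapsed step whose $a_k$ lies there. Since $\pi_j\le C\min(K\beta_j,s_0)$, the collapsed steps have total mass at most $C(|\bar\rho|+K^2\omega)$. By Lemma 3(a) and (c),
$$U_\tau\le CM(A^{-1}+K^{-3/2}),$$
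with $C$ independent of $A$. Since $W_\tau>M$, the time $\tau$ is safe if $A$ and $n$ are large. We fix such an $A$.

*Step 3: successive blocks.* By (A.4), we can choose $\bar M=c\Lambda(n)$ so that $W_n>(1+A)\bar M$ surely. Let $\sigma_0=\inf\{j:W_j>n^\eta\}$. As long as $W_{\sigma_i}<\bar M$, let $\sigma_{i+1}$ be the end of the block of level $AW_{\sigma_i}$ started at $\sigma_i$. Each of these blocks exceeds its level by time $n$.

The steps in these blocks, and those before $\sigma_0$, have $W_j\le(1+A)\bar M$. By (A.4), they satisfy
$$\beta_j\ge c\max\{\underline\beta,1/\Lambda(n)\}\ge c\Lambda(n)/n\ge c\varepsilon\bar M.$$
So (A.5) becomes $\mathbb P(w_{j+1}>u\mid\mathcal F_j)\le C\beta_j/u$ for $u\le\bar M$.

The sum of the $\beta_j$ over a block of level $M$ is at most $CM$, again by (A.4). Only the last weight can make the block overshoot its level. A union bound therefore shows that
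$$\xi_i=\min(W_{\sigma_{i+1}},\bar M)/W_{\sigma_i}\quad\text{satisfies}\quad\mathbb P(\xi_i>t\mid\mathcal F_{\sigma_i})\le C/t\quad(t>0).$$
The same tail bound holds for $\min(W_{\sigma_0},\bar M)/n^\eta$.

By Lemma 3, a block fails to be good with conditional probability at most some deterministic $\alpha_n\to0$. For large $n$,
$$\mathbb E[\xi_i^{1-\eta}\mathbf 1_{\{\text{block }i\text{ is not good}\}}\mid\mathcal F_{\sigma_i}]\le\int_0^\infty\min(\alpha_n,C/t)\,t^{-\eta}\,dt\le1.$$
Hence the sequence
$$\min(W_{\sigma_i},\bar M)^{1-\eta}\,\mathbf 1_{\{\text{none of the first }i\text{ blocks is good}\}},$$
stopped when $W_{\sigma_i}\ge\bar M$, is a supermartingale. Its initial mean is at most $Cn^\eta$. The probability of reaching $\bar M$ without a good block is thus at most $Cn^\eta\bar M^{\eta-1}\le Cn^{2\eta}/\Lambda(n)$.

With Steps 1 and 2, this proves (i) in the present case, since $\eta$ is arbitrary.

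*Step 4: general $\varepsilon$.* Let $n'=\lfloor n/\log^3n\rfloor$. If $\varepsilon\le1/(n'\log n')$, apply the previous bound at $n'$ and use $\Lambda(n')\ge\Lambda(n)n'/n$. Otherwise $\varepsilon\ge(\log^2n)/n$, and the sum of (A.7) over $j\ge n$ is at most $C/n\le C/\Lambda(n)$. ∎

## Appendix D. Proof of Theorem 1(ii)

After renaming $\eta$, it suffices to take $\eta\le1/8$ and $\underline\beta\le n^{-4\eta}$, and to obtain the probability $n^{-3\eta}/\Lambda(n)$. Set $M=n^\eta\Lambda(n)$, so that $n^{1/2+\eta}\le M\le n^{1-3\eta}$. Fix $y\in(0,1/3)$ such that $\mu<1/2$ on $[0,3y]$.

### D.1. Producing one heavy observation

**Lemma 5.** *There are a stopping time $\sigma$ and an event in $\mathcal F_\sigma$, of probability at least $n^{-\eta-o(1)}/M$, on which*
$$\sigma\le n^{o(1)},\quad W_{\sigma-1}\le n^{o(1)},\quad X_\sigma\in[y,3y],\quad S_\sigma=1,\quad n^\eta M\le w_\sigma\le n^{\eta+o(1)}M.$$

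*Proof.* We begin with a remark on separated data. Let $x\in\{y,2y\}$, $1/\log n\le\Delta\le1/\log\log n$ and $W_j\le n$. Suppose that, apart from observations of total weight $U$, the data satisfy $|X_i-x|\ge\Delta$ and $S_i=\mathbf 1_{\{X_i>x\}}$. Evaluating $R_j$ at $(x,\Delta/\sqrt{\log(3+W_j)})\in\Theta$ gives
$$\lambda/\beta_j\le R_j(\theta_j)\le Q:=U+1+\lambda\Delta^{-1}\sqrt{\log(3+W_j)}.\tag{D.1}$$

Suppose moreover that $J^-(x,\Delta)=[x-2\Delta,x-\Delta]$ and $J^+(x,\Delta)=[x+\Delta,x+2\Delta]$ each carry separated observations of total weight greater than $16Q$. Then $f_{\theta_j}(x-2\Delta)<1/4$ and $f_{\theta_j}(x+2\Delta)>3/4$. Therefore
$$|a_j-x|\le2\Delta,\qquad\lambda/Q\le\beta_j\le3\Delta.\tag{D.2}$$

We now prescribe the first observations. Prescribing a label and an interval $J$ for the next draw has conditional probability at least $c|J|/\sup_Jw_{\theta_j}$.

*Stage 1.* Let $\Delta_1=1/\log\log n$ and $H=\Delta_1^{-3}$. Prescribe label $0$ in $J^-(y,\Delta_1)$ until these observations have total weight above $H$. Then do the same with label $1$ in $J^+(y,\Delta_1)$.

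During this stage,
$$w_{\theta_j}\le(3+W_j)^C\quad\text{on }J^\pm(y,\Delta_1).$$
This is clear if $j=0$ or $\beta_j=B$. Otherwise, (A.3) shows that some observation has $|z_i|\le C\sqrt{\log(3+W_j)}$. By (D.1), $4\Delta_1/\beta_j$ obeys the same bound, and (A.2) gives the claim.

Each half of the stage thus ends with $W_j\le H^C$. By (A.4), the stage has at most $H^C$ steps. Its probability is at least $(H^{-C})^{H^C}=n^{-o(1)}$. At its end, (D.2) holds at $(y,\Delta_1)$ with $Q\le C\Delta_1^{-1}\sqrt{\log H}<H/16$.

*Stage 2.* Let $\Delta_2=1/\log n$, and prescribe one label $1$ in $J^+(2y,\Delta_2)$. By (A.2) and (D.2), its weight lies between $\exp(c\Delta_1^{-2})$ and $\exp(C\Delta_1^{-2}\log H)$. The data are still separated at $y$, now with $Q\le C\Delta_1^{-2}\sqrt{\log H}<H/16$. So (D.2) still holds at $(y,\Delta_1)$.

Next prescribe one label $0$ in $J^-(2y,\Delta_2)$. Its weight lies between $\exp(c\Delta_1^{-2})$ and $\exp(CH^2)$. These two draws have probability $n^{-o(1)}$.

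Apply the remark at $(2y,\Delta_2)$, counting Stage 1 in $U\le H^C$. Now $Q\le\log^2n$, while $\exp(c\Delta_1^{-2})>16\log^2n$. Hence
$$|a_j-2y|\le2/\log n,\qquad\lambda/\log^2n\le\beta_j\le3/\log n.$$

*Stage 3.* Let $\bar z=2\sqrt{\log(n^\eta M/\beta_j)}$. Prescribe one label $1$ with $(X_{j+1}-a_j)/\beta_j\in[\bar z,\bar z+1]$, and let $\sigma=j+1$. Then $X_\sigma=2y+O(1/\sqrt{\log n})$. Since $n^\eta M\le n^{1-2\eta}$ and $1/\varepsilon\ge n$, (A.2) gives the stated bounds on $w_\sigma$. This draw has probability at least $n^{-\eta-o(1)}/M$. ∎

### D.2. The heavy observation keeps the fit collapsed

On the event of Lemma 5, write $x_\circ=X_\sigma$ and start a block of level $M$ at $\sigma$. It is good with conditional probability at least $1/2$. Assume that it is good. We show that $|m_\tau|=o(M)$.

Let $\bar\rho=\rho+\sum_{i<\sigma}w_i\delta_{X_i}$. This measure excludes the heavy observation, and $|\bar\rho|\le2MK^{-3/2}$.

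If $(x_\circ-a')/\beta'\ge2K$, the heavy observation contributes at most $M^2e^{-4K^2}\le1$ to $R_j(\theta')$. For $j\ge\sigma$ with $W_j-W_\sigma\le M$, the choice $\theta'=(0,x_\circ/(2K))$ thus gives $R_j(\theta_j)\le2M$. Hence $(1-f_{\theta_j}(x_\circ))^2\le2n^{-\eta}$, which implies
$$d_j:=x_\circ-a_j>0,\qquad\beta_j\le Cd_j/K.\tag{D.3}$$

Let $c_2=c_0/8$. We split the steps into three types, with total masses $\Pi_1,\Pi_2,\Pi_3$.

*Type 1: $d_j\le M/(nK)$.* By (D.3), $\pi_j\le Cd_j$. Hence $\Pi_1\le CM/K$.

*Type 2: $d_j>M/(nK)$ and $K\beta_j\le c_2d_j$.* Let $t_i=(1-1/(8K))^i$, and group these steps according to the interval $(t_{i+1},t_i]$ that contains $d_j$. There are at most $CK^3$ groups.

Let $k$ be the last step of group $i$, and let $s=t_i-t_{i+1}=t_i/(8K)$. All steps of the group satisfy $\beta_j\le c_0s$ and $|a_j-a_k|\le s$. Every $\theta'$ allowed in Lemma 4 has
$$x_\circ-a'\ge(8K-z_0-3)s\ge2K\beta'.$$
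Its loss on the heavy observation is thus at most $1\le\omega$, and (B.1) follows as in Appendix C.

Since $\pi_j\le CK\min(K\beta_j,s)$ in the group, Lemma 4 gives
$$\Pi_2\le CK\Big(\int\sum_i\psi_i\,d\bar\rho+K^5\omega\Big),\qquad\psi_i(x)=\exp\Big(1-8K\Big|\frac{x_\circ-x}{t_i}-1\Big|\Big).$$
The sum $\sum_i\psi_i$ is bounded. Indeed, the terms with $(x_\circ-x)/t_i<1/2$ contribute at most $CK^3e^{-4K}$. For the other terms, the numbers $8K(x_\circ-x)/t_i$ are at least $1/2$ apart. Therefore $\Pi_2\le CMK^{-1/2}$.

*Type 3: $d_j>M/(nK)$ and $K\beta_j>c_2d_j$.* For these steps,
$$[a_j,a_j+c_2d_j]\subset I_j\subset[a_j\pm Cd_j].$$
Group them in the same way, now with $t_i=(1-c_2/4)^i$. There are at most $CK^2$ groups.

For the last step $k$ of group $i$, take $\theta'=(a_k+d_k/2,\ \beta_k/2)$. This parameter belongs to $\Theta$, because $\beta_k/2\ge cM/(nK^2)\ge\underline\beta$. It has the same loss as $\theta_k$ on the heavy observation. Its penalty is larger by $\lambda/\beta_k\le CnK^2/M\le\omega$. Hence (B.1) holds for $\theta_k$ and $\theta'$.

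Set $J_i=[a_k,a']$ and
$$\chi_i(x)=e^{-cK|x-a_k|/d_k}+e^{-cK|x-a'|/d_k}.$$
By (D.3), if this $c$ is small enough, both curves differ from their unit steps by at most $C\chi_i$. As $1-2\mu\ge c$ on $J_i\subset[0,3y]$, we obtain
$$F_{\theta_k,\theta'}\ge c\mathbf 1_{J_i}-C\chi_i,\qquad|f_{\theta_k}-f_{\theta'}|\le\mathbf 1_{J_i}+C\chi_i.$$
Each window of the group has length at most $Ct_i$ and meets $J_i$ in length at least $c_2t_i/2$. By (B.1), the mass of the group is at most
$$1+Cm_k(J_i)\le C\Big(\int\chi_i\,dm_\tau+\int(\mathbf 1_{J_i}+\chi_i)\,d\bar\rho+\omega\Big).\tag{D.4}$$

Unless $x_\circ-x\in[d_k/4,2d_k]$, we have $x\notin J_i$ and $\chi_i(x)\le2e^{-cK/4}$. These ranges have bounded overlap as $i$ varies. Hence $\sum_i(\mathbf 1_{J_i}+\chi_i)\le C$. In addition, for any step $j$ of type 3,
$$\int_{I_j}\sum_i\chi_i\,dx\le CK^2e^{-cK/4}d_j+C\sum_{i:\ t_i\le Cd_j}\frac{t_i}K\le\frac{C\pi_j}K.$$
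Summing (D.4) gives
$$\Pi_3\le C(\Pi_1+\Pi_2+\Pi_3/K+|\bar\rho|+K^2\omega),$$
so $\Pi_3\le CMK^{-1/2}$.

*End of the proof.* By Lemma 3,
$$W_\tau-W_\sigma\le|m_\tau|+\omega+|\rho|\le CMK^{-1/2}<M.$$
Hence $\tau=n$, and (D.3) gives $\beta_n\le C/\sqrt{\log n}$. By (A.4), $\sum_{\sigma\le j<n}\beta_j\le CM\le Cn^{1-3\eta}$. So all but $o(n)$ indices $j<n$ have $\beta_j\le1/\log n$. The event we have used has probability at least $n^{-\eta-o(1)}/(2M)\ge n^{-3\eta}/\Lambda(n)$. ∎

## Appendix E. Proof of Theorem 2

We first show that there is a finite family $\mathcal G$ of bounded functions such that, on every trajectory,
$$\|\theta_n-\theta_*\|\le C\Big(\max_{g\in\mathcal G}|P_ng-Pg|+\frac1n\Big).\tag{E.1}$$

Choose a closed ball $\mathcal B\subset(0,1)\times(\beta_*/2,B)$ centered at $\theta_*$ on which $\ddot r$ is positive definite. Let $\mathcal G$ consist of the two components of $\dot\ell_{\theta_*}$ and the indicators of the boxes of a fine grid.

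Suppose that the bracket in (E.1) is below a small constant. By the argument of Section A.2, $P_n\ell_\theta$ is uniformly close to $r(\theta)$ on $\Theta$. By (H3) and (A.6), $\theta_n\in\mathcal B$. The functions $\ddot\ell_\theta$, $\theta\in\mathcal B$, are bounded and equicontinuous in $x$, so $\ddot R_n/n\succeq cI$ on $\mathcal B$. Since $\dot R_n(\theta_n)=0$ and $P\dot\ell_{\theta_*}=0$, (E.1) follows. If the bracket is not small, (E.1) holds because $\Theta$ is bounded.

For bounded $g$, split the martingale $n(P_ng-Pg)$ as $L_n(g)+Y_n(g)$. Here $L_n$ collects the terms with $\beta_{j-1}\ge b$, and $Y_n$ collects the others. The increments of $L_n(g)$ are bounded. Thus $\mathbb EL_n(g)^4\le Cn^2$, and $L_n(g)/n\to0$ almost surely for fixed safeguards.

If no step $j\ge k$ is collapsed, then $\sup_n|Y_n(g)|\le C(k+W_k)$. Since $\mathbb EW_k=k$, Theorem 1(i) shows that $\sup_n|Y_n(g)|$ is almost surely finite and is tight uniformly in the safeguards. By (E.1), this proves strong consistency. It also proves convergence in probability uniformly in the safeguards.

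The conditional covariances of the increments of $L_n(\dot\ell_{\theta_*})$ are
$$\mathbf 1_{\{\beta_j\ge b\}}P(w_{\theta_j}\dot\ell_{\theta_*}\dot\ell_{\theta_*}^T).$$
They are bounded, and $w_\theta(x)$ is jointly continuous in $(\theta,\varepsilon,x)$. Their average over $j<n$ therefore converges in probability to $V=P(w_{\theta_*}\dot\ell_{\theta_*}\dot\ell_{\theta_*}^T)$, evaluated at $\bar\varepsilon$. This matrix is positive definite, since $\dot\ell_\theta=2(S-f_\theta)\phi(z)\beta^{-1}(1,z)^T$.

The martingale central limit theorem [16, Corollary 3.1] requires this convergence and a Lindeberg condition, which holds for bounded increments. It gives $\sqrt nP_n\dot\ell_{\theta_*}\to\mathcal N(0,V)$ in law.

By approximation on grids, $P_ng-Pg\to0$ in probability uniformly over any bounded equicontinuous family. A Taylor expansion of $\dot R_n(\theta_n)=0$ now gives the Gaussian limit. The same uniform convergence gives $\widehat G_n\to G_{\bar\varepsilon}$ in probability, and hence the $\chi^2$ limit. ∎

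## Appendix F. Proofs of Theorem 3 and Proposition 4

We may assume that $\eta<1$.

*Upper bound.* Let $\Xi=\sum_{j<n}\mathbb P(\beta_j<b)$ and $k=\lceil N^{1+\eta}\rceil$. For $j\le k$ we have $\Lambda(j)\ge j\Lambda(k)/k$. By Theorem 1(i), these terms contribute at most $Ck^{1+\eta}/\Lambda(k)$. Terms with $j>k$ occur only if $N=1/\varepsilon$, and by (A.7) they contribute at most $C$. After renaming $\eta$,
$$\Xi\le CN^{1+\eta}/\Lambda(N).$$

By (A.1), $\mathbb E|Y_n(g)|\le C\Xi$ and $\mathbb EY_n(g)^2\le C\Xi/\varepsilon$. Hence $\mathbb E\min(|Y_n(g)|,n)^2\le CN\Xi$. Since $\Theta$ is bounded, (E.1) implies
$$n\|\theta_n-\theta_*\|\le C\Big(1+\sum_{g\in\mathcal G}|L_n(g)|+\sum_{g\in\mathcal G}\min(|Y_n(g)|,n)\Big).\tag{F.1}$$
This proves the upper bound. If $N\Xi=o(n)$, then (F.1) and $\mathbb EL_n(g)^4\le Cn^2$ show that $n\|\theta_n-\theta_*\|^2$ is uniformly integrable. Theorem 2 then gives $n\,\mathrm{MSE}_n\to\operatorname{tr}G_{\bar\varepsilon}$.

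*Lower bound.* Theorem 2, applied along subsequences on which $\varepsilon$ converges, gives $\mathrm{MSE}_n\ge c/n$ for large $n$. This suffices if $N$ is bounded or if $\underline\beta>N^{-\eta}$, because then $N^{2-\eta}/\Lambda(N)\le Cn$.

Suppose now that $N$ is large and $\underline\beta\le N^{-\eta}$. If $\varepsilon\le1/(n\log n)$, then $N=n$, and Theorem 1(ii) gives the result. In the remaining case, $N\le1/\varepsilon\le N\log N$.

Apply Theorem 1(ii) at time $k=\lfloor N/\log N\rfloor$ with exponent $\eta/2$. The expected number of indices $j<k$ with $\beta_j\le1/\log k$ is at least $k^{1-\eta/2}/(2\Lambda(N))$. At such a step, (A.2) gives $w_{\theta_j}\ge cN$ on $\{x\in\mathcal X:|x-a_j|\ge1/4\}$. Also $\|\dot\ell_{\theta_*}\|\ge c$ everywhere. By orthogonality of martingale increments,
$$\mathbb E\|nP_n\dot\ell_{\theta_*}\|^2\ge cNk^{1-\eta/2}/\Lambda(N).\tag{F.2}$$
The right side tends to infinity with $N$.

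On every trajectory,
$$\|nP_n\dot\ell_{\theta_*}\|\le CW_n\|\theta_n-\theta_*\|+C.$$
This follows from $\dot R_n(\theta_n)=0$ if $\theta_n\in\mathcal B$, and from the boundedness of $\dot\ell_{\theta_*}$ otherwise.

Since $\varepsilon w_j\le1$, we have $\mathbb Ee^{\varepsilon W_n}\le e^{2\varepsilon n}$. Set $u=2n+3\varepsilon^{-1}\log(1/\varepsilon)$, so that $u\le Cn\log^2N$. Then $\mathbb P(W_n>u+x)\le\varepsilon^3e^{-\varepsilon x}$, and $\mathbb E(W_n-u)_+^2\le1$. Therefore
$$\mathbb E\|nP_n\dot\ell_{\theta_*}\|^2\le Cn^2(\log N)^4\,\mathrm{MSE}_n+C.$$
Comparison with (F.2) proves the lower bound. ∎

*Proof of Proposition 4.* The first $j$ weights are at most $2j^u$. Lemma 1 and (A.6) give $\mathbb P(\beta_j<b)\le C\exp(-cj^{1-u})$. Hence
$$\mathbb EY_n(g)^2\le C\sum_{j\ge1}j^u\,\mathbb P(\beta_{j-1}<b)\le C.$$
With this bound in place of Theorem 1(i), Appendix E gives the Gaussian limit with covariance $G_0$, since $\varepsilon_j\to0$. Inequality (F.1) gives uniform integrability. ∎
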